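# Undecidability of Convergence to the Optimum for Hierarchical Overlapping Coordination from a Given Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical overlapping coordination (HOC) minimizes a convex function by alternating between two decompositions, each with its own linking variables held fixed. Under inequality constraints it may stall. A known sufficient condition for optimality refers to the constraints active at the limit of the iteration. This article asks whether that limit can be determined in advance, for strictly convex quadratic programs with rational data, rational starting points and exact subproblem solutions. It can if one decomposition has a single linking variable. With three linking variables in each decomposition, convergence to the optimum from a given start is undecidable for one fixed problem. With four it is $\Pi^0_2$-complete, it can be slower than any prescribed computable rate, and the sufficient condition is itself undecidable. The numbers that occur as coordinates of HOC limits are exactly the weakly computable reals. A five-variable example on which HOC performs Euclid's algorithm illustrates the construction.

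**Keywords:** decomposition methods, hierarchical coordination, alternating minimization, quadratic programming, undecidability

## 1. Introduction

A large design problem can often be split into independent subproblems by fixing a few linking variables. Hierarchical overlapping coordination (HOC) uses two such decompositions, called $\alpha$ and $\beta$. It solves them in turn, and each supplies the values of the linking variables for the other. We consider problems of the form

$$\operatorname{Min}_x f(x)\quad\text{subject to}\quad A^Ix\le c^I,\quad A^Ex=c^E, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is strictly convex and differentiable and a solution $x^*$ exists.

HOC was introduced by Macko and Haimes [12] and studied further by Shima and Haimes [17]. For problems with inequality constraints, Park, Michelena, Kulkarni and Papalambros [15] gave two sufficient conditions for an accumulation point to be optimal. The first is an equality of cones formed from the constraints active at that point. They set it aside as impractical, since the point and its active set would have to be known beforehand. The second is a rank condition on all the constraints, which is easy to test but more restrictive.

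This raises a question. *Can the accumulation point, its active set, or at least its optimality be determined from the problem data and the starting point?* We show that none of them can, even when $f$ is a squared Euclidean distance and the problem is fixed once and for all.

Call (1.1) a *rational QP* if $f$ is a strictly convex quadratic and all data are rational. For rational QPs, rational starting points and exact subproblem solutions, we prove the following.

1. If one decomposition has a single linking variable, HOC converges linearly and its limit can be computed exactly (Theorem 3.2).
2. For a fixed problem with three linking variables in each decomposition, it is undecidable whether a given start leads to the optimum (Theorem 5.1).
3. With four, this question is $\Pi^0_2$-complete, hence strictly harder than the halting problem. Convergence to the optimum can be slower than any prescribed computable rate, and the limit can be uncomputable (Theorem 5.2). Whether the cone condition of [15] holds at the limit is also undecidable (Theorem 5.4).
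4. A real number is a coordinate of an HOC limit if and only if it is weakly computable (Theorem 5.5).

The existing theory of block minimization suggests much tamer behavior. With bound constraints only, coordinate descent on a strictly convex quadratic converges linearly to the optimum [11]. With coupled constraints, accumulation points of Gauss–Seidel schemes are known to be equilibria under suitable assumptions [7]. Voráček and Werner [19] proved that a coordinate method for convex piecewise affine functions converges, under a boundedness assumption, to a possibly nonoptimal fixed point.

The closest negative results we know concern other classes of problems. Bolte and Pauwels [6] constructed a smooth convex function on which alternating minimization does not converge. Boche, Pohl and Poor [5] showed that block Gauss–Seidel iterations can fail to converge effectively for computable functions that are convex in each variable. Neither example is a quadratic program. Predicting the solution returned by the simplex method with Dantzig's rule is PSPACE-complete [8], but it is decidable.

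Our construction borrows several ideas. Piecewise affine maps of the plane simulate Turing machines [10, 14], and their stability is undecidable [4]. Asarin and Maler [2] ran such simulations at geometrically shrinking scales to reach higher levels of the arithmetical hierarchy. Continuous piecewise affine maps can be obtained from parametric linear programs [9], and a sharp solution of a linear program survives a small perturbation of the objective [13].

Two further ingredients are needed here. Both half-steps of the simulation must minimize the same strictly convex function over the same polyhedron. The decrease of this function must also be controlled exactly, however long the simulated computation takes. Section 4 supplies both.

## 2. HOC under linear constraints

### 2.1. The algorithm

Let $P$ be the feasible set of (1.1). As in [15], the matrices $H_\alpha$ and $H_\beta$ select the linking variables $y_\alpha=H_\alpha x\in\mathbb R^{n_\alpha}$ and $y_\beta=H_\beta x\in\mathbb R^{n_\beta}$. Since $x^*$ is unique, the level sets of $f$ in $P$ are compact [16, Corollary 8.7.1]. We may therefore define

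$$X_\gamma(d):=\operatorname{argmin}\{f(x)\mid x\in P,\ H_\gamma x=d\},\qquad d\in H_\gamma P,\quad \gamma\in\{\alpha,\beta\}.$$

A *start* is a value $d\in H_\alpha P$ of the $\alpha$-linking variables. The HOC iterates are

$$x_1=X_\alpha(d),\quad x_2=X_\beta(H_\beta x_1),\quad x_3=X_\alpha(H_\alpha x_2),\quad\ldots$$

For a rational QP, $X_\gamma$ is continuous and piecewise affine. It has finitely many pieces, which are rational and can be found by enumerating active sets [3]. A rational start thus gives a computable sequence of rational iterates.

### 2.2. Optimality conditions

For $x\in P$, let $\mathrm C(A;x)$ be the sum of the row space of $A^E$ and the cone generated by the rows of $A^I$ that are active at $x$. Let $\mathrm C(K_\gamma;x)$ be the sum of $\mathrm C(A;x)$ and the row space of $H_\gamma$. By [15, Theorem 4.1], an accumulation point $\bar x$ is optimal if it satisfies the *cone condition*

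$$\mathrm C(A;\bar x)=\mathrm C(K_\alpha;\bar x)\cap \mathrm C(K_\beta;\bar x). \tag{2.1}$$

Put $C_k:=\mathrm C(K_\gamma;x_k)$, where $\gamma$ is the decomposition used in step $k$. Only finitely many distinct cones occur, and they are polyhedral. For $k\ge2$, the point $x_k$ solves the problem of step $k$ and $x_{k-1}$ is feasible for it. Hence

$$-\nabla f(x_k)\in C_k,\qquad g^t(x_{k-1}-x_k)\le0\quad\text{for all }g\in C_k. \tag{2.2}$$

### 2.3. Existence of the limit

We first check that one may speak of *the* limit of HOC.

**Proposition 2.1.** *For Problem (1.1), the HOC iterates converge from every start.*

**Proof:** The iterates are bounded, $f(x_k)$ is nonincreasing, and $\nabla f$ is continuous [16, Corollary 25.5.1]. All accumulation points have the same objective value. By strict convexity, any two accumulation points $a,b$ therefore satisfy

$$\nabla f(b)^t(a-b)\ge0\ \Longrightarrow\ a=b. \tag{2.3}$$

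By (2.2), $\nabla f(x_k)^t(x_{k-1}-x_k)\ge0$. Applying (2.3) to the accumulation points of the pairs $(x_{k-1},x_k)$ gives $x_k-x_{k-1}\to0$.

For an accumulation point $a$, let $\mathcal C(a)$ be the set of cones $C$ such that some subsequence with $C_k=C$ converges to $a$. Then $-\nabla f(a)\in C$ for every $C\in\mathcal C(a)$. Choose $a$ with $|\mathcal C(a)|$ minimal. There is $r>0$ such that, for all large $k$,

$$\|x_k-a\|<2r\ \Longrightarrow\ C_k\in\mathcal C(a).$$

Suppose that $x_k\not\to a$. After decreasing $r$, we may assume that $\|x_k-a\|\ge r$ infinitely often. Take $x_{l_j}\to a$, and let $m_j$ be the first index after $l_j$ with $\|x_{m_j}-a\|\ge r$. The steps tend to zero, so we may assume that $x_{m_j}\to b$ with $\|b-a\|=r$.

Then $\mathcal C(b)\subset\mathcal C(a)$, and minimality gives equality. Thus $-\nabla f(b)\in C_k$ for $l_j<k\le m_j$ and $j$ large. Summing (2.2) over these $k$ gives $\nabla f(b)^t(x_{l_j}-x_{m_j})\ge0$. In the limit this contradicts (2.3). □

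From now on $\bar x$ denotes the limit.

## 3. Restrictions on the limit for rational QPs

A real number is *weakly computable* if it is the limit of a computable sequence of rationals $r_k$ with $\sum_k|r_{k+1}-r_k|<\infty$ [1]. An example is $\sum_{e\in E}2^{-e}$ for a recursively enumerable set $E$ of positive integers. This number is not computable when $E$ is undecidable.

**Theorem 3.1.** *For a rational QP and a rational start, every coordinate of $\bar x$ is weakly computable.*

**Proof:** Let $Q$ be the Hessian of $f$. Let $\mathcal A$ be the smallest affine subspace that is defined by rational equations and contains $\bar x$, and put $W:=\mathcal A-\bar x$.

If a cone $C$ equals $C_k$ infinitely often, then $\{x\mid-\nabla f(x)\in C\}$ is a rational polyhedron containing $\bar x$. A rational inequality that is tight at $\bar x$ is tight on all of $\mathcal A$. So this polyhedron contains a neighborhood of $\bar x$ in $\mathcal A$.

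Given $v\in W$, there is therefore $\varepsilon>0$ such that $-\nabla f(\bar x\pm\varepsilon v)\in C_k$ for all large $k$. By (2.2),

$$\varepsilon\,|v^tQ(x_{k-1}-x_k)|\le\nabla f(\bar x)^t(x_{k-1}-x_k).$$

The right side telescopes, so the left side is summable.

Let $\pi$ be the $Q$-orthogonal projection onto $\mathcal A$, which is a rational affine map. Letting $v$ run through a basis of $W$ gives $\sum_k\|\pi x_k-\pi x_{k-1}\|<\infty$. The sequence $\pi x_k$ is rational and computable, and it converges to $\bar x$. □

With a single linking variable much more is true.

**Theorem 3.2.** *For a rational QP with $\min(n_\alpha,n_\beta)=1$ and a rational start, the iterates converge R-linearly. The limit is rational, and an algorithm finds it from the data. In particular, it is decidable whether $\bar x=x^*$.*

**Proof:** After performing one step and exchanging the decompositions if necessary, we may assume $n_\alpha=1$. The numbers $y_j:=H_\alpha x_{2j}$ satisfy $y_{j+1}=T(y_j)$, where $T:=H_\alpha X_\beta H_\beta X_\alpha$ is a continuous, rational, piecewise affine map of an interval. They converge to a fixed point $\bar y$.

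We claim that there are an index $j$ and rationals $r$ and $\theta\in[0,1)$ such that

$$T^2(y)=r+\theta(y-r)\quad\text{for all $y$ between $y_j$ and $r$.} \tag{3.1}$$

If some $y_j$ equals $\bar y$, take $r=y_j$. Otherwise, note that $T$ is affine on each side of $\bar y$ near $\bar y$. For large $j$, the side on which $y_{j+1}$ lies is then determined by the side of $y_j$. Hence $y_j,y_{j+2},\ldots$ eventually lie on one side, in a segment ending at $\bar y$ on which $T^2$ is affine. Convergence forces its slope $\theta$ into $(0,1)$. The coefficients are rational, so $r=\bar y$ is rational. This proves the claim.

Conversely, (3.1) implies $y_{j+2l}-r=\theta^l(y_j-r)$, so $\bar y=r$. Since (3.1) is decidable for a given triple $(j,r,\theta)$, a search through all triples finds $\bar y$, and then $\bar x=X_\alpha(\bar y)$. The rate follows because $X_\alpha$ and $X_\beta$ are Lipschitz. □

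## 4. Problems with prescribed HOC iterates

### 4.1. A family of quadratic programs

Let $I$ be a finite set. For $i\in I$, let $L_i:\mathbb R^\nu\to\mathbb R^\nu$ and $\ell_i:\mathbb R^\nu\to\mathbb R$ be linear. Given $\delta,R>0$, consider the following problem in $x=(u,v,w)\in\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R$:

$$
\begin{aligned}
\operatorname{Min}\quad&\|u\|_2^2+\|v\|_2^2+(w+R)^2\\
\text{subject to}\quad&w\ge \ell_i(u)+\delta\|v-L_iu\|_\infty,\quad i\in I,\\
&w\ge \ell_i(v)+\delta\|u-L_iv\|_\infty,\quad i\in I,\\
&w\ge0.
\end{aligned}\tag{4.1}
$$

Each constraint with a norm stands for $2\nu$ linear inequalities. The feasible set is a polyhedral cone and the solution is $x^*=0$. The linking variables are $y_\alpha=u$ and $y_\beta=v$. They are disjoint, and every vector of $\mathbb R^\nu$ is a start.

**Lemma 4.1.** *Let $u_0\in\mathbb R^\nu$ and $j_0,j_1,\ldots\in I$. Put $u_{k+1}:=L_{j_k}u_k$ and $w_k:=\ell_{j_k}(u_k)$. Suppose that, for all $k\ge0$,*

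- *(a) $\ell_i(u_k)+\delta\|u_{k+1}-L_iu_k\|_\infty\le w_k$ for every $i\in I$;*
- *(b) $w_{k+1}+\delta\|u_k-u_{k+2}\|_\infty\le w_k$;*
- *(c) $w_k\ge0$ and $\|u_k\|_1\le\delta R$.*

*Then the HOC iterates for (4.1) from the start $u_0$ are*

$$x_{k+1}=\begin{cases}(u_k,u_{k+1},w_k),&k\text{ even},\\(u_{k+1},u_k,w_k),&k\text{ odd}.\end{cases}$$

**Proof:** The problem is symmetric in $u$ and $v$. It suffices to show that $(v,w)=(u_{k+1},w_k)$ is optimal when $u$ is fixed at $u_k$.

This point satisfies the first group of constraints by (a), and the last constraint by (c). For the second group, the triangle inequality, (a) at index $k+1$, and (b) give

$$\ell_i(u_{k+1})+\delta\|u_k-L_iu_{k+1}\|_\infty\le w_{k+1}+\delta\|u_k-u_{k+2}\|_\infty\le w_k.$$

Now let $(u_k,v,w)$ be any feasible point. Constraint $j_k$ of the first group says that $w-w_k\ge\delta\|v-u_{k+1}\|_\infty$. By (c),

$$u_{k+1}^t(v-u_{k+1})+(w_k+R)(w-w_k)\ge\big(\delta R-\|u_{k+1}\|_1\big)\|v-u_{k+1}\|_\infty\ge0.$$

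This is the first-order optimality condition. □

### 4.2. Simulating a Turing machine

Consider a Turing machine with states $0,\ldots,m$ and tape symbols $0$ (blank) and $1$. A transition is defined for every state and symbol, and tapes have finitely many nonblank cells. Following [10, 14], we encode a configuration as a point of the plane. If the state is $q$ and the tape is $(a_l)_{l\in\mathbb Z}$, with the head at position $0$, the code is

$$g=(\xi,\eta):=\Big(2q+\sum_{l\ge0}a_l5^{-l},\ \sum_{l\ge0}a_{-l-1}5^{-l}\Big).$$

Let $I:=\{0,\ldots,2m+1\}\times\{0,1\}$. The code lies in the square $D_i:=i+[0,\tfrac14]^2$ with $i=(i_1,i_2)=(2q+a_0,a_{-1})$. The index $i$ determines the next state $q'$, the written symbol $a'$ and the head motion. The next code is

$$
\begin{array}{ll}
\big(2q'+a'+\xi-i_1,\ \eta\big)&\text{if the head stays},\\
\big(2q'+5(\xi-i_1),\ a'+\eta/5\big)&\text{if it moves right},\\
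\big(2q'+i_2+(a'+\xi-i_1)/5,\ 5(\eta-i_2)\big)&\text{if it moves left}.
\end{array}
$$

So one step is a rational affine map $g\mapsto G_ig+h_i$.

Give each state $q$ three rational *labels* $\rho_q>0$, $\tau_q>0$ and $\kappa_q\in\{-1,0,1\}$. Along a run with states $q_k$ and codes $g_k$, define a *scale* $\sigma_k$, a *budget* $s_k$ and an *output* $z_k$ by

$$\sigma_{k+1}=\rho_{q_k}\sigma_k,\qquad s_{k+1}=s_k-\tau_{q_k}\sigma_k,\qquad z_{k+1}=z_k+\kappa_{q_k}\sigma_k, \tag{4.2}$$

where $\sigma_0=1$, $s_0=4$ and $|z_0|\le2$. Call the run *admissible* if $s_k\ge0$ for all $k$.

For $u=(\sigma,p,s,z)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R$, $i\in I$ and $q=\lfloor i_1/2\rfloor$, put

$$L_iu:=\big(\rho_q\sigma,\ \rho_q(G_ip+\sigma h_i),\ s-\tau_q\sigma,\ z+\kappa_q\sigma\big).$$

The difference $L_iu-u$ depends only on $(\sigma,p)$. We can therefore choose an integer $B\ge3$ such that

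$$\rho_q\le B,\qquad \tau_q\ge1/B,\qquad\|g\|_2^2\le B,\qquad\|L_iu-u\|_\infty\le B\sigma \tag{4.3}$$

for all $q$, all $i$, all $g\in\bigcup_jD_j$ and all $u=(\sigma,\sigma g,s,z)$ with $\sigma>0$. Finally, put

$$\delta:=\frac1{4B},\quad N:=2B^3,\quad R:=40B^3,\quad\ell_i(u):=Ns+2\,i^tp-\|i\|_2^2\,\sigma. \tag{4.4}$$

These data define a rational QP of the form (4.1) with $\nu=5$. It depends only on the labelled machine.

**Lemma 4.2.** *For every admissible run, the vectors $u_k:=(\sigma_k,\sigma_kg_k,s_k,z_k)$ satisfy the hypotheses of Lemma 4.1, and*

$$Ns_k\le w_k\le Ns_k+B\sigma_k. \tag{4.5}$$

*The HOC limit from $u_0$ is $\bar x=(\bar u,\bar u,N\bar s)$, where $\bar u=(0,0,\bar s,\bar z)$, $\bar s=\lim s_k$ and $\bar z=\lim z_k$. The same holds with $\nu=4$ if the coordinate $z$ is omitted.*

**Proof:** Let $j_k$ be the index with $g_k\in D_{j_k}$. Then $u_{k+1}=L_{j_k}u_k$, and

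$$\ell_i(u_k)=Ns_k+\sigma_k\big(\|g_k\|_2^2-\|g_k-i\|_2^2\big).$$

Since $0\le g_k-j_k\le g_k$ componentwise, (4.5) follows.

*Condition (a).* For $i=j_k$ it is an equality. Let $i\ne j_k$. In each coordinate where $i$ and $j_k$ differ, $g_k$ is at distance at least $3/4$ from $i$ and at most $1/4$ from $j_k$. So $w_k-\ell_i(u_k)\ge\sigma_k/2$. By (4.3),

$$\delta\|L_{j_k}u_k-L_iu_k\|_\infty\le2B\delta\sigma_k=\sigma_k/2.$$

*Condition (b).* By (4.2), (4.3) and (4.5),

$$w_k-w_{k+1}\ge N\sigma_k/B-B\sigma_{k+1}\ge B^2\sigma_k,$$

whereas $\delta\|u_k-u_{k+2}\|_\infty\le\delta(B+B^2)\sigma_k\le B^2\sigma_k$.

*Condition (c).* Admissibility gives $w_k\ge0$ and $\sum_k\sigma_k\le4B$. Also $\|g_k\|_1\le\sqrt{2B}\le B$. Hence

$$\|u_k\|_1\le4B+4B^2+4+(2+4B)\le10B^2=\delta R.$$

Since $\sigma_k\to0$, the formula for $\bar x$ follows from Lemma 4.1 and (4.5). The forms $\ell_i$ and the other coordinates do not depend on $z$, so $z$ may be omitted. □

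### 4.3. A machine whose cost does not depend on its running time

Every step spends budget in proportion to the scale, so a computation of unknown length must be run at a shrinking scale. To recover the scale afterwards, we run the same computation a second time at a growing scale.

Let $\varphi_0,\varphi_1,\ldots$ be a standard enumeration of the partial computable functions from $\mathbb N$ to $\mathbb N\times\mathbb N\times\{\pm1\}$. Let $T(e,n)$ be the tape containing the word $1^{n+1}0\,1^{e+1}$, with the head on the blank just to its left.

Fix a machine $S$ with distinct states *begin*, *up*, *down*, $\mathit{end}_{+1}$ and $\mathit{end}_{-1}$ that behaves as follows when started in *begin* on $T(e,n)$.

- If $\varphi_e(n)$ is undefined, it never reaches an end state.
- If $\varphi_e(n)=(a,b,\kappa)$, it spends exactly $a$ steps in *up* and exactly $b$ steps in *down* before first reaching an end state. That state is $\mathit{end}_\kappa$, and the tape is again $T(e,n)$.

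Such a machine evaluates $\varphi_e(n)$ on a copy of its input, counts down $a$ and $b$, and erases its work.

Let $M$ consist of two copies $S'$ and $S''$ of $S$. From an end state of $S'$, it enters *begin* of $S''$ without changing the tape or moving. From an end state of $S''$, it writes $1$, moves left and enters *begin* of $S'$. The latter step turns $T(e,n)$ into $T(e,n+1)$. The labels are given in Table 1.

*Table 1. Labels of the states of $M$.*

| State | $\rho$ | $\tau$ | $\kappa$ |
|---|---|---|---|
| *down* in $S'$ | $1/4$ | $3/4$ | $0$ |
| $\mathit{end}_{\pm1}$ in $S'$ | $1$ | $2$ | $0$ |
| other states of $S'$ | $1/2$ | $1/2$ | $0$ |
| *up* in $S''$ | $4$ | $3$ | $0$ |
| $\mathit{end}_{\pm1}$ in $S''$ | $1$ | $1$ | $\pm1$ |
| other states of $S''$ | $2$ | $1$ | $0$ |

The *run with index $e$* starts in *begin* of $S'$ on $T(e,0)$. Its *stage $n$* consists of the two passes on $T(e,n)$, including the steps taken from the end states. Let $\lambda_n$ be the scale at the beginning of stage $n$, so that $\lambda_0=1$.

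**Lemma 4.3.** *Suppose that the run with index $e$ reaches stage $n$.*

1. *If $\varphi_e(n)=(a,b,\kappa)$, then $\lambda_{n+1}=2^{a-b}\lambda_n$. The stage takes at least $a$ steps, lowers the budget by exactly $\lambda_n+2\lambda_{n+1}$, and adds $\kappa\lambda_{n+1}$ to the output.*
2. *If $\varphi_e(n)$ is undefined, the stage never ends, and it lowers the budget by $\lambda_n$ in total.*

**Proof:** Outside the end states, $\tau=|\rho-1|$. The budget spent in such a step equals the absolute change of the scale. In case 2 the scale decreases from $\lambda_n$ to $0$, which proves the claim.

In case 1, suppose that $S$ takes $t\ge a$ steps to reach its end state. The first pass lowers the scale to $\mu:=2^{-t-b}\lambda_n$. The second raises it to $2^{t+a}\mu=2^{a-b}\lambda_n$. The two passes and the two steps from end states spend

$$(\lambda_n-\mu)+2\mu+(\lambda_{n+1}-\mu)+\lambda_{n+1}=\lambda_n+2\lambda_{n+1}.$$

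Only the last step changes the output. □

## 5. Undecidability of convergence conditions

### 5.1. Convergence to the optimum

For a rational QP, let $\mathcal G$ be the set of rational starts from which HOC converges to $x^*$.

**Theorem 5.1.** *There is a rational QP in seven variables, with $n_\alpha=n_\beta=3$, for which $\mathcal G$ is undecidable.*

**Proof:** Take a machine with an undecidable halting problem, and let its halting state repeat the current configuration forever. Put $\rho=1$ for that state and $\rho=1/2$ for all others. In the construction of Section 4.2, omit $s$, $z$ and their labels, and replace $Ns$ by $N\sigma$ in (4.4).

The proof of condition (a) is unchanged, and (4.5) holds with $\sigma_k$ in place of $s_k$. If $q_k$ is not the halting state, then $\sigma_k-\sigma_{k+1}\ge\sigma_k/B$, so the proof of (b) is also unchanged. If $q_k$ is the halting state, then $u_k=u_{k+1}=u_{k+2}$ and (b) is an equality. Condition (c) holds because $\sigma_k\le1$.

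By Lemma 4.1, the iterates from $(1,g_0)$ tend to $0$ exactly when $\sigma_k\to0$. This happens exactly when the machine does not halt. □

A set is $\Pi_2^0$ if membership has the form $\forall m\,\exists k\,\Phi$ with $\Phi$ decidable. It is $\Pi_2^0$-complete if, in addition, every $\Pi^0_2$ set is many-one reducible to it. The set $\{e\mid\varphi_e\text{ is total}\}$ is $\Pi^0_2$-complete [18].

The set $\mathcal G$ is always $\Pi^0_2$, because $\bar x=x^*$ means that for every $m\ge1$ some iterate has $f(x_k)<f(x^*)+1/m$. The next theorem shows that this upper bound is attained.

**Theorem 5.2.** *There is a rational QP in nine variables, with $n_\alpha=n_\beta=4$, that has the following properties.*

1. *The set $\mathcal G$ is $\Pi^0_2$-complete.*
2. *For every computable nonincreasing sequence of rationals $\varepsilon_k\in(0,1]$ tending to $0$, some start in $\mathcal G$ gives $\|x_k-x^*\|_2\ge\varepsilon_k$ for all $k\ge1$.*
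3. *For some rational start, the limit $\bar x$ is not computable.*

**Proof:** Apply Section 4.2 to the machine $M$, omitting $z$. The run with index $e$ corresponds to the rational start $(1,g_0,4)$, which is computable from $e$.

(1) Given $e$, compute an index $e'$ such that $\varphi_{e'}(n)=(0,1,1)$ when $\varphi_e(n)$ is defined, and $\varphi_{e'}(n)$ is undefined otherwise. Consider the run with index $e'$. By Lemma 4.3 and induction, if stage $n$ is reached, it begins with

$$\sigma=2^{-n},\qquad s=4\cdot2^{-n}. \tag{5.1}$$

If $\varphi_e$ is total, then $\bar s=0$. If it is first undefined at $n$, then $\bar s=3\cdot2^{-n}$. The run is admissible in both cases. By Lemma 4.2, its start belongs to $\mathcal G$ if and only if $\varphi_e$ is total.

(2) Let $t_n$ be the least $k$ with $\varepsilon_k\le2^{-n}$. Choose $e$ with $\varphi_e(n)=(t_n,t_n+1,1)$. Then (5.1) holds for every $n$, so the start belongs to $\mathcal G$. If step $k$ lies in stage $n\ge1$, then $k\ge t_{n-1}$, and

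$$s_k\ge4\cdot2^{-n-1}=2^{-(n-1)}\ge\varepsilon_k.$$

In stage $0$ we have $s_k\ge2$. Since $s_k$ is a coordinate of $x_k$ and $x^*=0$, the claim follows.

(3) Let $e_1,e_2,\ldots$ be a computable enumeration, without repetition, of an undecidable set of positive integers. Choose a total $\varphi_e$ for which $\lambda_n=2^{-e_n}$ for $n\ge1$. By Lemma 4.3,

$$\bar s=3-3\sum_{n\ge1}2^{-e_n}.$$

This number is nonnegative, so the run is admissible. It is not computable. □

**Remark 5.3.** A $\Pi^0_2$-complete set is not recursively enumerable, and neither is its complement. So no sufficient condition with finitely checkable certificates covers all successful starts, and none covers all unsuccessful ones.

Watching the iteration does not help either. By the limit lemma [18], no algorithm can issue a verdict after each step and eventually settle on the correct one for every rational start. This holds although $x^*$ is known.

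### 5.2. The cone condition

In the proof of Theorem 5.2(1), the constraint $w\ge0$ is active at $\bar x$ exactly when $\bar x=x^*$. The limiting active set is therefore not computable from the start. One might still hope to test (2.1) without finding that set. This is also impossible.

**Theorem 5.4.** *There is a rational QP in nine variables, with $n_\alpha=n_\beta=4$, for which it is undecidable whether the limit from a given rational start satisfies the cone condition (2.1).*

**Proof:** In the problem of Theorem 5.2, replace $w\ge0$ by $w\ge\omega$, where $\omega:=9N/4$. The solution becomes $x^*=(0,0,\omega)$. Only the new bound is active there, and $u$, $v$, $w$ are disjoint groups of variables. Hence (2.1) holds at $x^*$.

Consider the run with the index $e'$ from the proof of Theorem 5.2(1), and let $u_k,w_k$ be given by Lemma 4.2. As long as $w_k\ge\omega$, the old iterates remain feasible. They are then also the iterates for the new problem.

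Suppose that $\varphi_e(0)$ is undefined. Then $s_k\ge3$ and $w_k\ge3N$ for all $k$. The limit has $\bar s=3$ and is not optimal, so it violates (2.1).

Suppose that $\varphi_e(0)$ is defined, and let $k$ be the first step of stage $1$. Then $\sigma_k=1/2$, $s_k=2$, and $s_l\ge5/2$ for $l<k$. Thus $w_l\ge\omega$ for $l<k$, and HOC step $k+1$ fixes one group of linking variables at $u_k$. By symmetry, assume that this group is $u$. Conditions (a) and (c) and the bound (4.5) give, for every $i$,

$$\ell_i(u_k)+\delta\|L_iu_k\|_\infty\le w_k+\delta\|u_{k+1}\|_\infty\le2N+\tfrac12B+\tfrac52B\le\omega,$$

where the last inequality uses $B\ge3$. Also $\delta\|u_k\|_\infty\le\frac52B\le\omega$. So $(u_k,0,\omega)$ is feasible, and it is clearly optimal in step $k+1$. The next iterate is $x^*$.

Thus (2.1) holds at the limit if and only if $\varphi_e(0)$ is defined, which is undecidable. □

### 5.3. The set of all limits

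We now show that Theorem 3.1 is the only restriction on a coordinate of the limit.

**Theorem 5.5.** *A real number is a coordinate of the HOC limit for some rational QP and some rational start if and only if it is weakly computable. One fixed problem in eleven variables, with $n_\alpha=n_\beta=5$, produces all weakly computable numbers in $[0,1]$.*

**Proof:** Necessity is Theorem 3.1. Translating a variable by an integer reduces sufficiency to the last assertion. For that, apply Section 4.2 to $M$ and keep the coordinate $z$.

Let $r\in[0,1]$ be the limit of a computable rational sequence $r_n$ of finite total variation. Round each $r_n$ to a nearest odd multiple of $2^{-n}$. The limit is unchanged, the variation remains finite, and the increments become nonzero dyadic rationals.

Write each increment as a sum of powers of two with a common sign, and list all these terms in order. Absorb a finite initial part of the list into a rational constant $z_0$. This gives

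$$r=z_0+\sum_{n\ge1}\kappa_n\lambda_n,\qquad\sum_{n\ge1}\lambda_n\le1,$$

where the signs $\kappa_n$ and the powers of two $\lambda_n$ are computable. In particular $|z_0|\le2$.

Put $\lambda_0=1$. Choose $e$ such that $\varphi_e(n)=(a_n,b_n,\kappa_{n+1})$ with $2^{a_n-b_n}=\lambda_{n+1}/\lambda_n$. By Lemma 4.3, the run with index $e$ spends $1+3\sum_{n\ge1}\lambda_n\le4$. It is therefore admissible, and its output tends to $r$. Lemma 4.2 completes the proof. □

**Remark 5.6.** In (4.1), each decomposition has only one subproblem. This is not essential. Add variables $t$ with cost $t^2$, each subject to a constraint $t\ge y-R$, where $y$ is a coordinate of $u$ or of $v$. Each such variable forms a separate subproblem in the decomposition that fixes $y$. In all the runs above it stays at $0$, and the other coordinates are unchanged. So both decompositions can have any number of subproblems, with the same linking variables.

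**Remark 5.7.** It is essential that the start is given. HOC reaches $x^*$ from *every* start exactly when $x^*$ is the only solution of $x=X_\alpha(H_\alpha x)=X_\beta(H_\beta x)$. For a rational QP, this can be decided by examining the finitely many pieces of $X_\alpha$ and $X_\beta$.

## 6. An illustrative example

The linear rate in Theorem 3.2 holds for real starts too, since rationality of the start was used only to compute the limit. With two linking variables and real starts, no rate holds at all.

In (4.1), take $\nu=2$, $\delta=1/2$, $R=4$, and

$$L_1(s,\sigma)=(s-\sigma,\sigma),\quad L_2(s,\sigma)=(\sigma,s-\sigma),\quad\ell_1=2s,\quad\ell_2=s+2\sigma.$$

This problem has five variables and seventeen linear inequalities.

**Proposition 6.1.** *Start HOC for this problem at $(1,\theta)$, where $0<\theta<1$.*

1. *The iterates converge to the optimum if and only if $\theta$ is irrational. If $\theta=p/q$ in lowest terms, they stop at $u=v=(1/q,0)$, $w=2/q$.*
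2. *For every positive sequence $\varepsilon_k\to0$, there is an irrational $\theta$ such that $\|x_k-x^*\|_2>\varepsilon_k$ for infinitely many $k$.*

**Proof:** Write $u_k=(s_k,\sigma_k)$. Take $j_k=1$ if $s_k\ge2\sigma_k$, and $j_k=2$ otherwise. Then $u_{k+1}$ consists of $s_k-\sigma_k$ and $\sigma_k$ in nonincreasing order. This is Euclid's subtractive algorithm, and both coordinates are nonnegative and nonincreasing in $k$.

Condition (a) of Lemma 4.1 holds because $\ell_1-\ell_2=s-2\sigma$ and $\|L_1u-L_2u\|_\infty=|s-2\sigma|$. For (b), note that $w_k=s_k+\sigma_k+s_{k+1}$ and $s_{k+1}+\sigma_{k+1}=s_k$. Hence $w_k-w_{k+1}\ge\sigma_k$, while

$$\|u_k-u_{k+2}\|_\infty\le\sigma_k+\sigma_{k+1}\le2\sigma_k.$$

Condition (c) holds because $w_k\ge0$ and $\|u_k\|_1\le2$.

(1) For $\theta=p/q$, Euclid's algorithm stops at $(1/q,0)$. For irrational $\theta$, every $\sigma_k$ is positive and $\sum_k\sigma_k\le2$. So $j_k=2$ infinitely often. At those steps $s_{k+1}=\sigma_k$, and therefore $u_k\to0$.

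(2) Each $s_k$ is continuous in $\theta$. For every $m$, the set of $\theta$ with $s_k>\varepsilon_k$ for some $k\ge m$ is thus open. By (1), it contains every rational number in $(0,1)$. By Baire's theorem, the intersection of these sets contains irrational numbers. □

## 7. Conclusion

The cone condition of [15] requires knowledge of the limit of HOC. We have shown that no algorithm supplies this knowledge for strictly convex quadratic programs with rational data. Convergence to the optimum from a given start is $\Pi^0_2$-complete, and the coordinates of the possible limits are exactly the weakly computable reals. A computable criterion, such as the rank condition of [15], must therefore leave some successful runs uncertified.

These are worst-case results for exact arithmetic and specially constructed constraints, and they make no claim about typical design problems. Convergence to the optimum is decidable with one linking variable and undecidable with three. The case of two linking variables is not settled here.
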